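\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\s}{\boldsymbol{s}}

\title{\bf A short proof of ergodicity for the conclique-based Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from a Markov random field (MRF) can be simulated by a Gibbs sampler that updates whole ``concliques,'' or sets of mutually non-neighboring sites, in turn. Kaplan, Kaiser, Lahiri, and Nordman showed that, if the joint support is a product over concliques, this sampler is Harris ergodic and converges monotonically in total variation from every initial point. We give a short, self-contained proof of their theorem. The main step is to subtract a constant from the transition density and let that constant tend to zero. Dominated convergence then shows that the limiting distance to stationarity vanishes. No coupling, minorization, truncation of densities, or ergodic theorem is needed.
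\end{abstract}

\section{Introduction}

Spatial and network models are often built as Markov random fields (MRFs), by prescribing the distribution of each observation given its neighbors (cf.~Besag 1974). For simulating from such models, Kaplan, Kaiser, Lahiri, and Nordman (2018) (hereafter [KKLN]) studied a conclique-based Gibbs sampler (CGS), in which groups of non-neighboring observations are drawn at once. Their Theorem 1 justifies the method: under a support condition, the CGS is Harris ergodic and approaches the joint data distribution from any initialization.

In this paper, we prove that theorem from basic integration theory. The support condition gives the CGS a positive transition density $k$ with respect to its target. If $k$ were bounded below by some $\varepsilon>0$, Doeblin's classical argument would apply, as subtracting $\varepsilon$ from $k$ would exhibit a contraction. The difficulty is that no such bound need exist. Our observation is that one may subtract $\varepsilon$ anyway and allow $k-\varepsilon$ to change sign. If the number of iterations is sent to infinity first, then all that is required is that $|k-\varepsilon|$ has derivative $-1$ at $\varepsilon=0$.

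Section \ref{sec:mrf} fixes notation for MRF models and concliques. Section \ref{sec:cgs} recalls the sampler and states the results, which are proved in Section \ref{sec:proof}. Section \ref{sec:end} has closing comments, and an appendix treats conditional densities that match the joint distribution only almost everywhere.

\subsection{Other approaches to ergodicity}

Convergence under a positive transition density is a form of a theorem of Doob (1948), so the contribution here is a proof and not a new statement. The usual treatment of Gibbs samplers verifies irreducibility, aperiodicity and Harris recurrence, and then quotes a general convergence theorem (cf.~Tierney 1994), whose standard proof rests on small sets and regeneration (cf.~Meyn and Tweedie 2009). The proof in [KKLN] belongs to a separate supplement, which we have not consulted and do not use.

Several more direct arguments exist. Asmussen and Glynn (2011) obtain Harris recurrence from the ergodic theorem. Kulik and Scheutzow (2014) prove Doob's theorem by combining maximal and independent couplings with a recurrence lemma, which uses martingale convergence and Birkhoff's theorem. For continuous-time semigroups of integral operators, Gerlach and Gl\"uck (2017) give a short proof from a compactness property and the Jacobs--de Leeuw--Glicksberg decomposition.

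The closest work, and the most elementary earlier proof that we know, is that of Forr\'e (2026, Theorem B and Sec.~1.3). It also starts from Doeblin's argument and avoids couplings and small sets. Writing $F$ for the target, that proof has four stages. It restricts attention to laws bounded by a multiple of $F$, and establishes a uniform overlap bound for their images. It then renormalizes the positive and negative parts of a difference of laws, to derive a contraction from the assumption that convergence fails. Finally, it reaches general initial laws by truncation. Below, the single inequality (\ref{eq:key}) replaces all four stages. The methods of Forr\'e and of Kulik and Scheutzow do also cover kernels with singular parts, which do not arise for the CGS.

Our supporting steps are known. Gonzalez et al.~(2011) use the fact that updating by color classes amounts to a sequential Gibbs scan. Monotone limits of total variation distances are familiar from zero-two laws (cf.~Derriennic 1976), and the link between Harris recurrence and convergence from every point is standard (cf.~Roberts and Rosenthal 2006). We prove each such fact that we need.

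\section{MRF models and concliques}\label{sec:mrf}

\subsection{Model formulation}

Let $F$ be the joint distribution of observations $Y(\s_1),\dots,Y(\s_n)$, with density $f$ with respect to a product $\mu=\mu_1\times\cdots\times\mu_n$ of $\sigma$-finite measures on $\mathbb{R}$ (e.g., Lebesgue measure, or counting measure on a countable set). The support $\X\equiv\{x\in\mathbb{R}^n:f(x)>0\}$ carries its Borel $\sigma$-algebra $\mathcal{F}$. Each location $\s_i$ has a neighborhood $\N_i$ of other locations. We write $x(\N_i)$ for the values of $x$ on $\N_i$, and $x^{i,t}$ for $x$ with its $i$th coordinate replaced by $t$. The full conditional densities are
\begin{equation}\label{eq:cond}
f_i(t\mid x(\N_i))=\frac{f(x^{i,t})}{\int f(x^{i,u})\,\mu_i(du)},\qquad x\in\X,\ t\in\mathbb{R},
\end{equation}
where the denominators are understood to be positive and finite. The MRF assumption is that the ratio depends on $x$ only through $x(\N_i)$. The appendix shows that exceptional null sets may be allowed in (\ref{eq:cond}).

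\subsection{Concliques}

Following Kaiser, Lahiri, and Nordman (2012), a set $\C$ of locations is a \emph{conclique} if $\N_i\cap\C=\emptyset$ for every $\s_i\in\C$. The black squares of a checkerboard are an example, under four-nearest neighborhoods. We fix a partition of the locations into concliques $\C_1,\dots,\C_Q$ and group the coordinates of $\mathbb{R}^n$ accordingly.

\section{Conclique-based Gibbs sampling}\label{sec:cgs}

\subsection{The sampler}

One iteration of the CGS visits $\C_1,\dots,\C_Q$ in order. On reaching $\C_\ell$ with current state $z$, it replaces the values $z_i$, $\s_i\in\C_\ell$, by independent draws from $f_i(\cdot\mid z(\N_i))$. Let $P^{(m)}(x,A)$ be the probability that the state lies in $A\in\mathcal{F}$ after $m\ge1$ iterations from $x\in\X$, and put $P\equiv P^{(1)}$.

\subsection{Theoretical properties}

A chain with stationary distribution $F$ is \emph{Harris ergodic} if it has three properties. It is \emph{$F$-irreducible}: from every point, each set $A$ with $F(A)>0$ is reached with positive probability. It is \emph{Harris recurrent}: from every point, each such set is almost surely visited infinitely often. And it is \emph{aperiodic}: there are no $r\ge2$ disjoint nonempty measurable sets through which it moves cyclically with probability one. The result of [KKLN] is as follows.

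\begin{theorem}\label{thm:main}
If $\X=\X_1\times\cdots\times\X_Q$, with $\X_\ell$ the marginal support of the observations in $\C_\ell$, then the CGS has stationary distribution $F$ and is Harris ergodic. Moreover, for every $x\in\X$,
\begin{equation}\label{eq:tv}
d_m(x)\equiv\sup_{A\in\mathcal{F}}|P^{(m)}(x,A)-F(A)|\downarrow0\qquad\text{as }m\to\infty.
\end{equation}
\end{theorem}

The MRF structure serves only to verify the hypotheses of the next classical statement, whose proof contains the new argument.

\begin{theorem}\label{thm:kernel}
Let $P$ be any Markov kernel on $(\X,\mathcal{F})$ with stationary distribution $F$. Suppose that $P(x,dy)=k(x,y)F(dy)$ for every $x\in\X$, where $k:\X\times\X\to[0,\infty)$ is measurable and $(F\times F)$-almost everywhere positive. Then (\ref{eq:tv}) holds for every $x\in\X$, and the chain is Harris ergodic.
\end{theorem}

\section{Proofs of ergodicity results}\label{sec:proof}

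Sections \ref{sec:conv} and \ref{sec:harris} prove Theorem \ref{thm:kernel}, and Section \ref{sec:apply} deduces Theorem \ref{thm:main}.

\subsection{Convergence in total variation}\label{sec:conv}

Each $d_m:\X\to[0,1]$ is measurable, as its supremum can be taken over a countable algebra generating $\mathcal{F}$. For measurable $g:\X\to[0,1]$, writing $g=\int_0^1 I(g>t)\,dt$ gives
\begin{equation}\label{eq:g}
\Big|\int g(y)\,P^{(m)}(x,dy)-\int g\,dF\Big|\le d_m(x).
\end{equation}
The choice $g=P(\cdot,A)$ shows that $d_{m+1}\le d_m$. Let $h\equiv\lim_m d_m$. We must show that $h=0$.

By stationarity, $P^{(m)}(\cdot,A)-F(A)$ has $F$-integral zero. Hence, for any constant $\varepsilon\ge0$,
\[
P^{(m+1)}(x,A)-F(A)=\int\{k(x,y)-\varepsilon\}\{P^{(m)}(y,A)-F(A)\}\,F(dy),
\]
so that $d_{m+1}(x)\le\int|k(x,y)-\varepsilon|\,d_m(y)\,F(dy)$. Letting $m\to\infty$, dominated convergence gives
\begin{equation}\label{eq:key}
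h(x)\le\int|k(x,y)-\varepsilon|\,h(y)\,F(dy),\qquad x\in\X.
\end{equation}
Integrate (\ref{eq:key}) with respect to $F(dx)$. By stationarity, the left side becomes $\iint k(x,y)h(y)\,F(dy)F(dx)$. Thus, for $\varepsilon>0$,
\[
0\le\iint\frac{|k(x,y)-\varepsilon|-k(x,y)}{\varepsilon}\,h(y)\,F(dy)F(dx).
\]
The fraction lies in $[-1,1]$ and equals $-1$ once $\varepsilon\le k(x,y)$. Since $k>0$ almost everywhere, dominated convergence as $\varepsilon\downarrow0$ yields $0\le-\int h\,dF$. So $h=0$ almost everywhere, and (\ref{eq:key}) with $\varepsilon=0$ gives $h(x)=0$ for every $x$. This proves (\ref{eq:tv}).

\subsection{Harris ergodicity}\label{sec:harris}

Irreducibility is immediate from (\ref{eq:tv}). So is aperiodicity: if $D$ were one set of a cycle and $x\in D$, then $P^{(m)}(x,D)$ would take each of the values $0$ and $1$ infinitely often.

For recurrence, suppose $F(A)>0$, and let $q(x)$ be the probability that the chain started at $x$ is outside $A$ at all times $0,1,2,\dots$. The probability of being outside $A$ at all times from $m$ onward is $\int q(y)P^{(m)}(x,dy)$, which is at least $q(x)$. By (\ref{eq:tv}) and (\ref{eq:g}), and because $q=0$ on $A$,
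\[
q(x)\le\lim_{m\to\infty}\int q(y)\,P^{(m)}(x,dy)=\int q\,dF\le\{1-F(A)\}\sup q .
\]
Taking the supremum over $x$ forces $q=0$ everywhere. For every $x$ and $m$, the probability of avoiding $A$ from time $m$ onward is therefore zero, so $A$ is almost surely visited infinitely often. This proves Theorem \ref{thm:kernel}.\qed

\subsection{Application to the CGS}\label{sec:apply}

Redrawing one coordinate from its full conditional preserves $F$, since neither the law of the other coordinates nor the conditional law given them changes. By (\ref{eq:cond}), it also keeps the state in $\X$ almost surely. No site of $\C_\ell$ is a neighbor of another, so redrawing these sites one at a time has the same effect as redrawing them independently at once. Hence $P$ is a Markov kernel on $\X$ with stationary distribution $F$.

For $x,y\in\X$, let $z^{\ell}$ agree with $y$ on $\C_1\cup\cdots\cup\C_\ell$ and with $x$ elsewhere. By the definition of the sampler, $P(x,dy)=k(x,y)F(dy)$ for the measurable function
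\begin{equation}\label{eq:k}
k(x,y)=\frac{1}{f(y)}\prod_{\ell=1}^Q\ \prod_{\s_i\in\C_\ell}f_i\big(y_i\mid z^{\ell}(\N_i)\big).
\end{equation}
The product form of $\X$ places each $z^\ell$ in $\X$. By (\ref{eq:cond}), the factor for $\s_i\in\C_\ell$ then has numerator $f(z^\ell)>0$. Thus $k>0$, and Theorem \ref{thm:main} follows from Theorem \ref{thm:kernel}.\qed

\section{Concluding remarks}\label{sec:end}

The proof uses the support condition only at the level of concliques. The sets $\X_\ell$ need not be products over sites, and no continuity or boundedness of densities is assumed. The hypotheses of Theorem \ref{thm:kernel} are also preserved under finite mixtures of kernels, so the same conclusions hold if the order of the concliques is drawn at random, independently and from a fixed distribution, at each iteration.

Unlike Doeblin's argument, ours gives no bound uniform in the initial point, and none exists in general. For example, take two neighboring sites, each conditionally Gaussian with variance $1$ and mean $\eta$ times the other value, where $0<|\eta|<1$. After $m$ iterations from $x$, the second coordinate is Gaussian with mean $\eta^{2m}x_2$ and a variance not depending on $x$. Hence $\sup_x d_m(x)=1$ for every $m$.

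\section*{Appendix: Other versions of the conditionals}

Suppose that the $f_i$ are arbitrary jointly measurable versions of the conditional probability densities of $F$, so that (\ref{eq:cond}) holds only almost everywhere. We ask only that the updates remain in $\X$, as is implicit in regarding the CGS as a sampler on $\X$. Stationarity and formula (\ref{eq:k}) hold as before, so only positivity needs to be checked.

The set $Z\equiv\{z\in\X:f_i(z_i\mid z(\N_i))=0\text{ for some }i\}$ is $F$-null, because a conditional density gives no mass to its own zero set. It is then $\mu$-null, as $f>0$ on $\X$. The point $z^\ell\in\X$ consists of $n$ of the $2n$ coordinates of $(x,y)$, so $\{(x,y):z^\ell\in Z\}$ is $(\mu\times\mu)$-null by Tonelli's theorem. Therefore $k>0$ holds $(F\times F)$-almost everywhere, and Theorem \ref{thm:kernel} again gives Theorem \ref{thm:main} for every initial point.

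\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Asmussen, S., and P. W. Glynn. 2011. ``A New Proof of Convergence of MCMC via the Ergodic Theorem.'' \emph{Statistics and Probability Letters} 81: 1482--85.

Besag, J. 1974. ``Spatial Interaction and the Statistical Analysis of Lattice Systems.'' \emph{Journal of the Royal Statistical Society, Series B} 36: 192--236.

Derriennic, Y. 1976. ``Lois `z\'ero ou deux' pour les processus de Markov. Applications aux marches al\'eatoires.'' \emph{Annales de l'Institut Henri Poincar\'e, Section B} 12: 111--29.

Doob, J. L. 1948. ``Asymptotic Properties of Markoff Transition Probabilities.'' \emph{Transactions of the American Mathematical Society} 63: 393--421.

Forr\'e, P. 2026. ``A Direct Route to Markov Chain Convergence via Asymptotic Equivalence with the Target.'' arXiv:2608.03353.

Gerlach, M., and J. Gl\"uck. 2017. ``On a Convergence Theorem for Semigroups of Positive Integral Operators.'' arXiv:1706.01146.

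Gonzalez, J., Y. Low, A. Gretton, and C. Guestrin. 2011. ``Parallel Gibbs Sampling: From Colored Fields to Thin Junction Trees.'' \emph{Proceedings of Machine Learning Research} 15: 324--32.

Kaiser, M. S., S. N. Lahiri, and D. J. Nordman. 2012. ``Goodness of Fit Tests for a Class of Markov Random Field Models.'' \emph{The Annals of Statistics} 40: 104--30.

Kaplan, A., M. S. Kaiser, S. N. Lahiri, and D. J. Nordman. 2018. ``Simulating Markov Random Fields with a Conclique-Based Gibbs Sampler.'' arXiv:1808.04739.

Kulik, A., and M. Scheutzow. 2014. ``A Coupling Approach to Doob's Theorem.'' arXiv:1407.8353.

Meyn, S., and R. L. Tweedie. 2009. \emph{Markov Chains and Stochastic Stability}. 2nd ed. Cambridge University Press.

Roberts, G. O., and J. S. Rosenthal. 2006. ``Harris Recurrence of Metropolis-within-Gibbs and Trans-Dimensional Markov Chains.'' \emph{The Annals of Applied Probability} 16: 2123--39.

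Tierney, L. 1994. ``Markov Chains for Exploring Posterior Distributions.'' \emph{The Annals of Statistics} 22: 1701--28.

\endgroup
\end{document}
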